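# Pre-Training Structural Estimators on Aggregate Moments: K Moments Are Worth About K Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pre-trained estimator is meant to recover a structural parameter from aggregate moments, whatever the distribution of attributes in the user's data. We determine how accurate it can be. Consider a correctly specified logit, probit, or consumer search model whose sample size $n$ is at most polynomial in the number of attributes $d$. For any $K$ moments fixed in advance, every estimator has worst-case mean squared error at least of order $1/K$, up to logarithms. For probit we find the threshold: $n^{o(1)}$ moments attain the parametric rate if and only if $d=o(\log n)$. Above the threshold, no moments do essentially better than disclosing individual records. If noise is added to make the moments differentially private, no number of moments gives a polynomial rate of convergence. A second batch of moments, chosen after seeing the first, restores the parametric rate with few moments.

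## 1 Introduction

Neural nets can be trained to estimate structural models. The neural net estimator (NNE) of Wei and Jiang (2024) learns a mapping from data moments to the parameter, using datasets simulated from the model. The simulations hold the observed attributes fixed. Training therefore needs the individual records and must be repeated for each dataset.

Wei and Jiang propose pre-training as a way to remove both requirements. A net would be trained once for a model, and a data owner would supply only aggregate moments. Structural estimation would then be cheap and would protect privacy. Their theory leaves open whether this is possible. It shows that the net learns the posterior mean given the moments, but not how informative moments are once the attributes are withheld.

This paper answers that question. We allow arbitrary moment functions, including ones learned by a neural net, and an arbitrary mapping from moments to estimates. The limits we find therefore hold for every training set size and every architecture that pools the data by averaging.

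Section 2 gives three lower bounds. First, $K$ moments are worth at most about $K$ observations, even when they are computed from far more than $K$ consumers. Second, differentially private noise rules out uniformly consistent estimation, however many moments are released. Third, even with a single attribute, no fixed finite list of moments identifies the parameter. Section 3 explains the mechanism with a binary logit.

Section 4 applies the bounds to discrete choice and consumer search, and gives matching upper bounds for logit and probit. Table 1 summarizes the probit case.

**Table 1: Best worst-case accuracy in multinomial probit, $d=n^{o(1)}$**

| Information available | Dimension | Moments | Mean squared error |
|---|---|---|---|
| Moments and all attributes | any | $d+1$ | $O(d/n)$ |
| Pre-specified moments | $d\ll\log n$ | $n^{o(1)}$ | $O(d/n)$ |
| Pre-specified moments | $d\gg\log n$ | $K\le n$ | $n^{\pm o(1)}/K$ |
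| Pre-specified moments plus private noise | $d\gg\log n$ | unlimited | $n^{-o(1)}$ |
| Two batches of moments | any | $n^{\eta}$, any $\eta>0$ | $O(d/n)$ |

### 1.1 Literature

This paper contributes to the theory of neural estimation. Frazier et al. (2024) and Rödder et al. (2025) give guarantees for neural posterior and point estimators. Jiang, Wang and Yang (2026) show that a slowly growing number of learned moments is efficient when the entire data distribution is parametric. Pre-training differs because the attribute distribution is unknown. Wei and Jiang (2025) build a pre-trained search estimator and report large gains from adding reduced-form regression coefficients to the moments. Our results show that inputs other than pre-specified moments are necessary.

The paper also relates to data compression for regression. Our low-dimensional upper bound uses the polynomial summaries of Huggins et al. (2017). Munteanu et al. (2018) and Dexter et al. (2024) prove memory lower bounds for logistic regression on adversarial datasets. Memory is not the obstacle for correctly specified i.i.d. data, where stochastic gradient descent stores only $O(d)$ numbers. Our proof instead uses the fact that moments are sums.

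The closest technical work is Dagan and Feldman (2020). They use pairs of distributions with matching moments to prove lower bounds for non-adaptive statistical queries, for noiseless halfspaces and specially constructed convex losses. We borrow that strategy, together with the hidden direction of Diakonikolas et al. (2017). Statistical query bounds rely on inexact answers, whereas exact sample moments can even encode records. Our main new step handles exact moments and gives the sharp dependence on $K$. We also construct the hard pair inside a given structural model.

Three further ideas have precedents. Our splitting of distributions into a common part and a remainder resembles the privacy blanket of Balle et al. (2019). The privacy proof follows the link between local privacy and statistical queries (Kasiviswanathan et al. 2011). The first step of the identification proof parallels Chamberlain (2010).

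## 2 Learning parameters from pre-specified moments

We describe the model, define pre-trained estimators, and state the lower bounds. Proofs are in the appendix.

### 2.1 Setup

There are $n\ge3$ i.i.d. records $w_i=(y_i,x_i)$. The $J\times d$ matrix $x_i$ holds $d$ attributes for each of $J$ products. The outcome lies in a finite set $\mathcal Y$, and
$$\Pr(y_i=y\mid x_i)=p_y(x_i\beta;\alpha).$$
The functions $p_y$ are known. The parameter $\theta=(\alpha,\beta)$ lies in the unit ball $\Theta\subset\mathbb R^{d+1}$. In our applications, $\alpha$ is the outside utility. Constants $c,C>0$ depend only on $J$ and the functions $p_y$, and may change from line to line.

The distribution $Q$ of $x_i$ is unknown. Write $\tilde x=(1,\operatorname{vec}x)$. We let $Q$ range over the class $\mathcal Q_d$ defined by
$$\mathbb E(v'\tilde x)^2\ge\tfrac12,\qquad \mathbb E\,e^{(v'\tilde x)^2/16}\le2\qquad\text{for all unit vectors }v.$$
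Thus neither collinearity nor heavy tails drive our results.

**Assumption 1.** For some $C_0\ge1$, each $p_y$ is $C_0$-Lipschitz on $\mathbb R^J\times[-1,1]$ and satisfies $p_y(z;\alpha)\ge C_0^{-1}e^{-C_0|z|^2}$.

**Assumption 2.** If polynomials $A_y$ satisfy $\sum_yA_y(z)p_y(z;0)=0$ for all $z$, then every $A_y$ is zero.

We need a quantitative form of Assumption 2. Set $\kappa=1/(256J)$ and $\gamma=\sqrt{\kappa/(4C_0)}$, and let $Z\sim N(0,I_J)$. For integers $k\ge1$, define
$$\rho_k=\min\Big\{\mathbb E\Big|\sum_yA_y(Z)p_y(\gamma Z;0)\Big|:\ \deg A_y<k,\ \sum_y\mathbb EA_y(Z)^2=1\Big\},\qquad \lambda_k=(k/d)^{k/2}.$$
Assumption 2 and compactness give $0<\rho_k\le1$. Note that $\rho_k$ depends on neither $n$ nor $d$.

### 2.2 Pre-trained estimators

A pre-trained estimator has the form
$$\widehat\theta=f(m),\qquad m=\frac1n\sum_{i=1}^ng_i(w_i)\in\mathbb R^K.$$
The functions $f$ and $g_i$ are arbitrary, but are chosen before seeing the data. They may depend on the model, on $n$ and $d$, and on simulated training sets. Ordinary moments have $g_1=\dots=g_n$. Dependence on $i$ also permits subsample means and the disclosure of records.

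Some limit on precision is needed, because the digits of one real number can store a dataset. We let the entries of $g_i$ be multiples of $2^{-b}$ in $[-1,1]$, with $b=\lceil\log^2n\rceil$. This is finer than any power of $1/n$. The best attainable mean squared error is
$$R(K,n,d)=\inf_{f,g_1,\dots,g_n}\ \sup_{\theta\in\Theta,\,Q\in\mathcal Q_d}\mathbb E|f(m)-\theta|^2 .$$
A lower bound on $R$ applies to every trained net. An upper bound also bounds the Bayes risk of the NNE limit $\mathbb E(\theta\mid m)$, for the corresponding moments and any training prior on $(\theta,Q)$.

### 2.3 Lower bounds

**Proposition 1.** *Under Assumptions 1 and 2, for all $K,n,d,k$,*
$$R(K,n,d)\ge\frac{c\,\rho_k^2}{(1+n\lambda_k)\,K\log^2n}.$$
*In particular, for each integer $A\ge1$ there is $c_A>0$ such that*
$$R(K,n,d)\ge\frac{c_A}{K\log^2n}\qquad\text{whenever }n\le d^A .$$
*The same bounds hold for estimating only $\alpha$, or only $|\beta|$.*

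A sample of $N$ records ordinarily estimates a scalar with squared error of order $1/N$. So the proposition values $K$ moments at no more than about $K\log^2n$ records. Conversely, $K$ moments can list $\lfloor K/(Jd+1)\rfloor$ records outright.

Next, suppose the data owner releases $m+\nu$, where the noise $\nu$ is independent of the data. The release is $(\epsilon,\tau)$-differentially private if changing one record raises the probability of any event from $P$ to at most $e^\epsilon P+\tau$.

**Proposition 2.** *Suppose Assumptions 1 and 2 hold. Allow any number of real-valued moments and any noise distribution. If $m+\nu$ is $(\epsilon,\tau)$-differentially private with $\tau\le1/n$, then for every $f$ and $k$,*
$$\sup_{\theta,Q}\mathbb E|f(m+\nu)-\theta|^2\ge\frac{c\,\rho_k^2}{1+e^{2\epsilon}n^2\lambda_k}.$$
*For $n\le d^A$, the risk is therefore bounded below by a positive constant depending only on $A$, $\epsilon$, and the model.*

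Thus even the $1/K$ accuracy left open by Proposition 1 is lost once noise protects the individual records.

These two results are strongest when $d$ is large. The third holds in every dimension.

**Proposition 3.** *Suppose Assumptions 1 and 2 hold and each $p_y(\cdot\,;0)$ is real-analytic. Fix $d\ge1$, a bounded measurable $g$ with values in $\mathbb R^K$, and a distribution $Q$ with bounded support and a density. For almost every $\beta$ and every $\eta>0$, each $\theta'$ sufficiently close to $\theta=(0,\beta)$ admits a distribution $Q'$ with*
$$|dQ'/dQ-1|\le\eta\qquad\text{and}\qquad\mathbb E_{\theta',Q'}\,g=\mathbb E_{\theta,Q}\,g.$$

In other words, exact population moments leave a whole neighborhood of parameter values indistinguishable.

## 3 Illustration by a Simple Example

Consider a binary logit with one attribute and no intercept. In each of two populations, half of the consumers buy.

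In the first population, $x\sim N(1/2,1)$ among buyers and $x\sim N(-1/2,1)$ among non-buyers. By Bayes' rule, the logit holds with $\beta=1$.

In the second, $x=\pm s$ with equal probability, where $s=\sqrt5/2$. The logit holds with $\beta$ solving $s\tanh(\beta s/2)=1/2$, so $\beta\approx0.86$.

Both populations have $\mathbb E(x\mid y)=\pm1/2$ and $\mathbb E(x^2\mid y)=5/4$. These moments cannot separate a change in $\beta$ from a change in $Q$. The standard NNE avoids the problem because its simulations use the actual attributes. A linear probability model also avoids it, since least squares works for every $Q$. That model has a polynomial relation among its choice probabilities, which Assumption 2 excludes.

With one attribute, a fourth moment would separate the two populations. But Assumption 2 lets us match polynomial moments up to any degree, and with many attributes the two populations can differ along a single unknown direction $u$. Moments fixed in advance then miss the difference for most $u$. The researcher may learn $u$ from the moments, but by then it is too late to measure along it. What remains is the information in the few records that the moments can encode.

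## 4 Application to Discrete Choice and Consumer Search

### 4.1 Models

In an *additive random utility model*, product $j$ gives utility $z_j+\varepsilon_j$, where $z=x\beta$. The outside option gives $\alpha+\varepsilon_0$. The shocks have a joint density and are independent of $x$. Logit has i.i.d. Gumbel shocks. Probit has normal shocks with a known nonsingular covariance.

For *search*, we use the model of Wei and Jiang (2025) with a known common search cost. Utilities are $U_j=z_j+\mu_j+\varepsilon_j$ and $U_0=\alpha+\varepsilon_0$, with independent standard normal shocks. Only $\varepsilon_j$ is learned by searching. Reservation utilities are $V_j=z_j+\mu_j+\xi$, where $\mathbb E(\varepsilon_j-\xi)_+$ equals the search cost.

The consumer searches in decreasing order of $V_j$ and always makes the first search. She stops when her best known utility exceeds all remaining reservation utilities. The outcome is the searched set and the purchase.

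**Proposition 4.** *(i) Every additive random utility model satisfies Assumption 2. So does the search model, for all but countably many search costs.*

*(ii) The logit, probit, and search models satisfy Assumption 1 and have real-analytic choice probabilities.*

*(iii) For probit, $\rho_k\ge e^{-Ck}$. For logit, $\rho_k\ge(Ck)^{-3k}$.*

Propositions 1–3 therefore apply to all three models.

### 4.2 Attainable accuracy

**Proposition 5.** *(i) For logit and probit, $R(K,n,d)\le C(d^2/K+d/n)$.*

*(ii) For probit with $d=o(\log n)$, some $K=n^{o(1)}$ gives $R(K,n,d)\le Cd/n$.*

*(iii) For logit and probit with $d=n^{o(1)}$, suppose a second batch of moments may be chosen after seeing the first. For every $\eta>0$ and all large $n$, a total of $n^\eta$ moments gives worst-case risk at most $Cd/n$.*

The estimator in part (i) simply uses a list of records. Combining it with the lower bounds shows when nothing does better.

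**Proposition 6.** *Let $n\to\infty$ with $d=n^{o(1)}$.*

*(i) Consider probit with $d/\log n\to\infty$, or logit with $\log d/\log\log n\to\infty$. Uniformly in $K$,*
$$R(K,n,d)=\frac{n^{\pm o(1)}}{\min(K,n)}.$$
*For fixed $\epsilon$, every private release as in Proposition 2 has worst-case risk at least $n^{-o(1)}$.*

*(ii) For probit, risk $n^{-1+o(1)}$ is attainable with $K=n^{o(1)}$ if and only if $d=o(\log n)$.*

For probit, the number of moments needed for the parametric rate thus rises from $n^{o(1)}$ to $n^{1-o(1)}$ as $d$ passes the order of $\log n$.

## 5 Conclusion

Conditioning on the observed attributes is what allows NNE to work with few moments. Without it, a pre-trained estimator with many attributes needs a summary almost as large as the data. The difficulty comes from fixing the moments in advance, and one follow-up request to the data owner removes it for logit and probit.

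The bounds are worst-case over attribute distributions, and we have not optimized their constants. They do not rule out good performance on a narrow family of distributions. They cover least-squares coefficients, which are functions of moments. They do not cover the logit coefficients used by Wei and Jiang (2025), and the value of such inputs remains open. Also open are the exact threshold for logit and the exact growth of the required $K$ when $d$ is fixed.

## Appendix: Proofs

We begin with two lemmas. The first constructs pairs of distributions, and the second bounds the ability of a sum to distinguish them. Throughout, $u$ is uniform on the unit sphere of $\mathbb R^d$, and $\|\cdot\|_1$ is the total variation norm of a signed measure. Under the reference law $P_*$, the entries of $x$ are i.i.d. standard normal and $y$ is independent and uniform on $\mathcal Y$.

**Lemma 1.** *Under Assumptions 1 and 2, there are constants $c_1,c_*\in(0,1)$ with the following property. For $0<\delta\le c_1\rho_k$, there are record distributions $P_{0,u}$ and $P_{1,u}$ in the model, with attribute distributions in $\mathcal Q_d$ and parameters $(0,\gamma u)$ and $(\delta,(\gamma+\delta)u)$, such that $P_{0,u},P_{1,u}\ge c_*P_*$.*

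*Write $P_{1,u}-P_{0,u}=r_uP_*$, $\ \Gamma(w,w')=\mathbb E_u\,r_u(w)r_u(w')$, and $M=\delta/\rho_k$. For i.i.d. $w_i\sim P_*$, the matrix $G=(\Gamma(w_i,w_l))_{i,l\le n}$ satisfies*
$$\mathbb E_*r_u^2\le CM^2,\qquad \big(\mathbb E_*\Gamma(w_1,w_2)^2\big)^{1/2}\le CM^2\lambda_k,\qquad \mathbb E_*\|G\|_{\rm op}\le CM^2(1+n\lambda_k).\tag{1}$$

*Proof.* Let $\varphi$ and $q_1$ be the densities of $N(0,I_J)$ and $N(0,\sigma^2I_J)$, where $\sigma^2=1/(1-2\kappa)$. Then $q_1/\varphi=\sigma^{-J}e^{\kappa|z|^2}$. Put
$$p^0_y(z)=p_y(\gamma z;0),\qquad p^1_y(z)=p_y((\gamma+\delta)z;\delta),$$
so that $|p^1_y-p^0_y|\le C_0\delta(1+|z|)$.

*Matching moments.* For polynomials of degree below $k$, define
$$\ell\Big(\sum_yA_yp_y^0\Big)=\sum_y\int A_y\,(p_y^1-p_y^0)\,q_1 .$$
This is well defined by Assumption 2. By Cauchy–Schwarz, its absolute value is at most $C\delta(\sum_y\mathbb EA_y(Z)^2)^{1/2}$. Hence $\ell$ has norm at most $CM$ on a subspace of $L^1(\varphi)$. By the Hahn–Banach theorem, it is represented by a function $h$ with $|h|\le CM$.

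Taking all $A_y=1$ shows that $\int h\varphi=0$. For small $c_1$, we have $\delta\le\gamma$, and $q_0=q_1+h\varphi$ is a density between $q_1/2$ and $3q_1/2$. By construction,
$$\int A\,p^0_y\,q_0=\int A\,p^1_y\,q_1\qquad\text{for all }y\text{ and }\deg A<k.\tag{2}$$

*The distributions.* For $a\in\{0,1\}$, let $P_{a,u}$ have density $|\mathcal Y|\,(p^a_yq_a/\varphi)(xu)$ with respect to $P_*$. This distribution is in the model, with the stated parameter. Its density is bounded below by a constant $c_*$, by Assumption 1 and $C_0(2\gamma)^2=\kappa$.

Its attribute density is between $1/2$ and $3/2$ times a centered normal density with covariance between $I$ and $2I$. Therefore
$$\mathbb E(v'\tilde x)^2\ge\tfrac12,\qquad\mathbb Ee^{(v'\tilde x)^2/16}\le\tfrac32\sqrt{4/3}\,e^{1/12}<2.$$

*The bounds.* We have $r_u(w)=r(y,xu)$ for a function $r$ with $|r(y,z)|\le CMe^{2\kappa|z|^2}$. So $\mathbb E_*r_u^4\le CM^4$, which gives the first bound in (1).

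By (2), each $r(y,\cdot)$ has no Hermite terms of degree below $k$. For unit vectors $u,\bar u$, the standard normal vectors $xu$ and $x\bar u$ have correlation $u'\bar u$. Mehler's formula gives $|\mathbb E_*r_ur_{\bar u}|\le CM^2|u'\bar u|^k$. For independent $u,\bar u$,
$$\mathbb E_*\Gamma(w_1,w_2)^2=\mathbb E_{u,\bar u}(\mathbb E_*r_ur_{\bar u})^2\le CM^4\frac{(2k-1)!!}{d^k}\le CM^4\lambda_k^2 .$$
This is the second bound. It also shows that the off-diagonal part of $G$ has expected Frobenius norm at most $CM^2n\lambda_k$.

For the diagonal, call a record typical if each row of $x$ has $|x_j|^2\le16d$. The even moments of $\sqrt d\,u_1$ are at most those of a standard normal. So Hölder's inequality gives, for typical $w$,
$$\Gamma(w,w)\le CM^2\max_j\mathbb E_ue^{4\kappa J(x_j'u)^2}\le CM^2(1-128\kappa J)^{-1/2}\le CM^2.$$
A record is atypical with probability at most $J2^{d/2}e^{-4d}\le Je^{-2d}$. Since $\mathbb E_*\Gamma(w,w)^2\le CM^4$, Cauchy–Schwarz yields
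$$\mathbb E_*\max_i\Gamma(w_i,w_i)\le CM^2(1+ne^{-d}).$$
Finally, $\lambda_k\ge e^{-d/(2e)}\ge e^{-d}$. This proves the third bound. $\square$

**Lemma 2.** *Suppose each partial sum $S_I=\sum_{i\in I}g_i(w_i)$, $I\subseteq\{1,\dots,n\}$, takes at most $e^B$ values. Let $L_{a,u}$ be the law of the full sum under $P_{a,u}$. Then*
$$\mathbb E_u\|L_{1,u}-L_{0,u}\|_1\le c_*^{-1}\sqrt{8B\,\mathbb E_*\|G\|_{\rm op}}.$$

*Proof.* Fix $u$ and let $P_t=(1-t)P_{0,u}+tP_{1,u}$. We can write $P_t=c_*P_*+(1-c_*)\bar P_t$ for a probability measure $\bar P_t$. Let the random set $I$ contain each index independently with probability $c_*$, and put $T_I(u)=\sum_{i\in I}r_u(w_i)$. Then
$$\frac{d}{dt}P_t^{\otimes n}=c_*^{-1}\,\mathbb E_I\Big[\big(T_I(u)\,P_*^{\otimes I}\big)\otimes\bar P_t^{\otimes I^c}\Big].$$
To check this, consider the term of $T_I$ for index $i$. It is present with probability $c_*$, and averaging over the other memberships restores $P_t$ in every other coordinate.

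Now pass to the law of $S_I+S_{I^c}$. The bracket becomes the convolution of the signed measure $s\mapsto\mathbb E_*[T_I(u)1\{S_I=s\}]$ with a probability measure. Convolution cannot increase the norm. Integrating over $t$ gives
$$\|L_{1,u}-L_{0,u}\|_1\le c_*^{-1}\,\mathbb E_I\,\mathbb E_*\big|\mathbb E_*[T_I(u)\mid S_I]\big|.\tag{3}$$
On the right side, the law of the records no longer depends on $u$.

Fix $I$. Regard $T_I$ and $\Phi(w):u\mapsto r_u(w)$ as elements of $L^2$ of the sphere. For each value $s$ of $S_I$, let $\omega_s$ be a unit vector in the direction of $\mathbb E_*[T_I\mid S_I=s]$. By Cauchy–Schwarz,
$$\mathbb E_u\mathbb E_*\big|\mathbb E_*[T_I(u)\mid S_I]\big|\le\mathbb E_*\langle T_I,\omega_{S_I}\rangle\le\mathbb E_*\max_s\sum_{i\in I}\langle\Phi(w_i),\omega_s\rangle .$$
The summands are centered. By symmetrization, the last expression is at most twice its analogue with independent random signs on the summands.

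Given the records, each signed sum is sub-Gaussian with variance proxy $\sum_{i\in I}\langle\Phi(w_i),\omega_s\rangle^2\le\|G\|_{\rm op}$. The expected maximum of at most $e^B$ such sums is at most $\sqrt{2B\|G\|_{\rm op}}$. Jensen's inequality and (3) complete the proof. $\square$

**Proof of Proposition 1.** Lemma 2 applies with $B=K\log(2^{b+1}n+1)\le CK\log^2n$. Take
$$\delta=\frac{c\rho_k}{\sqrt{B(1+n\lambda_k)}}$$
with $c$ small. Lemmas 1 and 2 give $\mathbb E_u\|L_{1,u}-L_{0,u}\|_1\le1$.

Within each pair, both $\alpha$ and $|\beta|$ differ by $\delta$. For either quantity, the two squared errors of any estimate sum to at least $\delta^2/2$. So the risk, averaged over the pair and over $u$, is at least
$$\frac{\delta^2}{4}\Big(1-\frac12\mathbb E_u\|L_{1,u}-L_{0,u}\|_1\Big)\ge\frac{\delta^2}8.\tag{4}$$
The pairs do not depend on $f$ or the $g_i$, so this also covers functions obtained by random training. If $n\le d^A$, take $k=2A$, for which $n\lambda_k\le(2A)^A$. $\square$

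**Proof of Proposition 2.** Let $L_{a,u}$ now denote the law of $m+\nu$, and let $\Lambda_i(\cdot\mid w)$ be the law of $g_i(w)/n+\nu$. Switch the records from $P_{0,u}$ to $P_{1,u}$ one at a time. The other records enter only by convolution, so
$$\|L_{1,u}-L_{0,u}\|_1\le\sum_i\Big\|\int r_u(w)\Lambda_i(\cdot\mid w)\,dP_*(w)\Big\|_1 .$$

Fix a record $w^\circ$. Holding the other records fixed only translates the release. Privacy therefore gives $\Lambda_i(E\mid w)\le e^\epsilon\Lambda_i(E\mid w^\circ)+\tau$ for all events $E$. Truncate the density of $\Lambda_i(\cdot\mid w)$ with respect to $\Lambda_i(\cdot\mid w^\circ)$ at $e^\epsilon$. This writes $\Lambda_i(ds\mid w)$ as $a(w,s)\Lambda_i(ds\mid w^\circ)$, with $0\le a\le e^\epsilon$, plus a measure of mass at most $\tau$.

For each $s$, (1) gives
$$\mathbb E_u\big(\mathbb E_*[r_u(w)a(w,s)]\big)^2=\mathbb E_*[\Gamma(w_1,w_2)a(w_1,s)a(w_2,s)]\le Ce^{2\epsilon}M^2\lambda_k .$$
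The remainder contributes at most $\tau\mathbb E_*|r_u|\le C\tau M$. Hence
$$\mathbb E_u\|L_{1,u}-L_{0,u}\|_1\le CM\big(e^\epsilon n\sqrt{\lambda_k}+1\big).$$
Take $\delta=c\rho_k/(1+e^\epsilon n\sqrt{\lambda_k})$ and apply (4). If $n\le d^A$, take $k=4A$. $\square$

**Proof of Proposition 3.** Let $\{v_l\}$ be a basis for the subspace of $L^2(Q)$ spanned by $1$ and the coordinates of all $g(y,\cdot)$. Put $\psi_{yl}(x;\theta)=v_l(x)p_y(x\beta;\alpha)$.

*Independence suffices.* Suppose the $\psi_{yl}(\cdot\,;\theta)$ are linearly independent. Their Gram matrix remains invertible at nearby $\theta'$. So some $h$ in the span of the $\psi_{yl}(\cdot\,;\theta')$ solves
$$\mathbb E_Q[(1+h)\psi_{yl}(\cdot\,;\theta')]=\mathbb E_Q\psi_{yl}(\cdot\,;\theta)\quad\text{for all }y,l,$$
and $h\to0$ uniformly as $\theta'\to\theta$. Summing over $y$ gives $\mathbb E_Q[hv_l]=0$, and hence $\mathbb E_Qh=0$. Thus $Q'=(1+h)Q$ has the required properties.

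*Independence holds for almost every $\beta$.* The Gram determinant at $(0,\beta)$ is analytic on $\mathbb R^d$. It suffices to show that it is not identically zero. Suppose otherwise, and abbreviate $p_y(\cdot\,;0)$ to $p_y$.

Take $\beta=(t,0,\dots,0)$, and let $\zeta$ be the first column of $x$. Cramer's rule gives a null vector $(c_{yl}(t))$ of the Gram matrix that is analytic on $\mathbb R$ and not identically zero. For $Q$-almost every $x$,
$$\sum_y\Big[\sum_lc_{yl}(t)v_l(x)\Big]p_y(t\zeta)=0\quad\text{for all }t.$$
With positive probability, the bracketed functions of $t$ are not all zero.

Choose a basis $\{b_i\}$ of the span of the $c_{yl}$ such that $b_i(t)=t^{n_i}+O(t^{n_i+1})$ with distinct $n_i$. The functions $b_i(t)p_y(t\zeta)$ are linearly dependent on $[0,1]$ for a set of $\zeta$ of positive Lebesgue measure. Their Gram determinant is analytic in $\zeta$, so they are dependent for every $\zeta$.

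Apply this at $\zeta/s$, for $0<s<1$, and replace $t$ by $st$. The functions $s^{-n_i}b_i(st)p_y(t\zeta)$ are then dependent on $[0,1]$. Letting $s\to0$ shows that the functions $t^{n_i}p_y(t\zeta)$ are dependent for every $\zeta$.

Their Taylor coefficients in $t$ form a matrix with one column per function and with entries polynomial in $\zeta$. All its maximal minors vanish identically. So it has a nonzero null vector of polynomials $a_{yi}(\zeta)$, and by analyticity
$$\sum_y\Big[\sum_ia_{yi}(\zeta)t^{n_i}\Big]p_y(t\zeta)=0 .$$
Fix $t\neq0$ at which some bracket is a nonzero polynomial in $\zeta$. Setting $z=t\zeta$ contradicts Assumption 2. $\square$

**Proof of Proposition 4.** *Part (ii).* The claim is immediate for logit. For probit and search, $p_y$ is the probability that a nondegenerate normal vector falls in a fixed set with nonempty interior. For search, this vector is $(U_0,U_1,V_1,\dots,U_J,V_J)$. Its mean is linear in $(z,\alpha,\xi)$ and its covariance is fixed.

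It follows that $p_y$ is Lipschitz. Integrating over a fixed ball inside the set gives the lower bound. Also, $p_y$ extends to an entire function of $s=(z,\alpha,\xi)$ with
$$|p_y(s)|\le e^{C|\operatorname{Im}s|^2}.\tag{5}$$

*Part (i), random utility.* Suppose a nonzero relation holds, and let $A_y$ have the largest degree $D$. Set $z_0=0$. The set on which $z_y$ is the unique maximum of $z_0,\dots,z_J$ is an open cone. Choose $z$ in it at which the degree-$D$ part of $A_y$ is nonzero. As $t\to\infty$, $p_y(tz;0)\to1$ and the other probabilities vanish. So $t^{-D}$ times the relation at $tz$ has a nonzero limit, a contradiction.

*Part (i), search.* First consider only the outcomes in which all products are searched. As $\xi\to\infty$, their probabilities converge to those of a probit model. Multiply them by the monomials of degree below $k$, and take the Gram determinant in $L^2(\varphi)$. It is analytic in $\xi$ by (5), and its limit is nonzero by the preceding paragraph. So it has at most countably many zeros. Exclude these zeros for every $k$ and every number of products up to $J$.

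Now induct on $J$. The case $J=1$ is a probit. For $J\ge2$, take a polynomial relation, fix $j$ and $z_{-j}$, and let $z_j\to-\infty$. With probability $1-O(e^{-cz_j^2})$, $V_j$ lies below $U_0$ and below every other reservation utility. The outcome is then that of the model without product $j$, whose probabilities we denote by $p^{-j}_y$. Therefore
$$\sum_{y:\ j\text{ not searched}}A_y(z)\,p^{-j}_y(z_{-j};0)\to0 .$$
This expression is a polynomial in $z_j$, so it vanishes identically. By induction, $A_y=0$ whenever $y$ leaves some product unsearched. The remaining $A_y$ vanish by the choice of $\xi$.

*Part (iii).* Write $|H|_R$ for the supremum of $|H|$ on the complex polydisc of radius $R$. Expansion in Legendre polynomials gives the standard bound
$$|H|_R\le C_{J,R}^{\,N}\int_{[-1,1]^J}|H|\qquad\text{for polynomials of degree at most }N,\ N\ge1.\tag{6}$$
Let the $A_y$ be normalized as in the definition of $\rho_k$.

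For probit, put $t=T\sqrt k$ with $T\ge1$. Let $a$ be the largest value of any $|A_y|$ on $[-2t,2t]^J$, attained at $y^*$. Chebyshev's growth inequality gives $|A_y(z)|\le a\prod_j\max(1,|z_j|/t)^k$. Since $\mathbb E\max(1,|Z_j|/t)^{2k}\le2$, we have $a\ge c$.

Consider the cube with $z_j\in[t,2t]$ if $j=y^*$, and $z_j\in[-2t,-t]$ otherwise. By (6) and rescaling, the average of $|A_{y^*}|$ on this cube is at least $C_1^{-k}a$, where $C_1$ depends only on $J$. On the cube, $1-p_{y^*}(\gamma z;0)\le Ce^{-cT^2k}$. For a large constant $T$, the average of $|\sum_yA_yp_y|$ is thus at least $C_1^{-k}a/2$. The cube has volume at least one, and $\varphi\ge e^{-Ck}$ on it. Hence $\rho_k\ge e^{-Ck}$.

For logit, $\sum_yA_yp_y=H/(1+\sum_je^{\gamma z_j})$, where $H=A_0+\sum_jA_je^{\gamma z_j}$. Now let $a=\max_y|A_y|_1$. The normalization gives $a\ge(Ck)^{-k/2}$. We have
$$\partial_j^kH=e^{\gamma z_j}(\gamma+\partial_j)^kA_j.$$
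On polynomials of degree below $k$, the operator $\partial_j$ is nilpotent and has norm at most $k$ for $|\cdot|_1$. The binomial series then bounds the norm of $(\gamma+\partial_j)^{-k}$ by $(Ck)^k$. Cauchy's estimate, followed by solving for $A_0$, gives $a\le(Ck)^{2k}|H|_2$.

Also, $|H|_R\le CaR^ke^R$ for $R\ge1$. Taking $R=4k$ shows that the Taylor polynomial of degree $4k$ approximates $H$ within $C^kak^{-3k}$ in $|\cdot|_2$. Applying (6) to that polynomial gives
$$a\le(Ck)^{2k}\int_{[-1,1]^J}|H|+(C/k)^ka .$$
For large $k$, the last term can be absorbed, and $\rho_k\ge(Ck)^{-3k}$ follows. Part (i) covers the finitely many remaining $k$. $\square$

The upper bounds use one more lemma. For logit or probit, let $D_i$ have rows $(-1,x_{ij}')$, and write the vector of product choice probabilities as $\pi(D_i\theta)$. The map $\pi$ has bounded derivatives of every order. Its Jacobian is symmetric and positive definite (see Hofbauer and Sandholm 2002). Let $Y_i\in\{0,1\}^J$ indicate the purchase, and define
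$$\Psi_N(\theta)=\frac1N\sum_{i\le N}D_i'\big(\pi(D_i\theta)-Y_i\big).$$

**Lemma 3.** *Let $\theta_0$ be the true parameter, $Q\in\mathcal Q_d$, and $N\ge Cd$. With probability at least $1-Ce^{-cN}$, the following holds. If $\widehat\Psi$ is within $\Delta$ of $\Psi_N$ on a subset of $\Theta$ containing $\theta_0$, then any minimizer $\widehat\theta$ of $|\widehat\Psi|$ on that subset satisfies*
$$|\widehat\theta-\theta_0|\le C\big(|\Psi_N(\theta_0)|+\Delta\big).$$
*Moreover, $\mathbb E|\Psi_N(\theta_0)|^2\le Cd/N$, and $|\Psi_N(\theta_0)|^2\le C(d+\log n)/N$ with probability at least $1-1/n$.*

*Proof.* For a unit vector $v$ and $\theta\in\Theta$, consider the event $\{|(D_iv)_1|\ge1/2,\ |D_i\theta|_\infty\le C\}$. The Paley–Zygmund and Markov inequalities bound its probability below by a constant.

These events are Boolean combinations of $2J+2$ halfspaces, so they have VC dimension $O(d)$. With the stated probability, all their sample frequencies are therefore bounded below by a constant. Then $\nabla\Psi_N\succeq cI$ on $\Theta$, and
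$$c|\widehat\theta-\theta_0|\le|\Psi_N(\widehat\theta)-\Psi_N(\theta_0)|\le2|\Psi_N(\theta_0)|+2\Delta .$$
The last two claims hold because $\Psi_N(\theta_0)$ averages centered sub-Gaussian vectors. $\square$

Given the attributes, $\Psi_n$ is determined by the $d+1$ moments $n^{-1}\sum_iD_i'Y_i$. This gives the first row of Table 1.

**Proof of Proposition 5.** Moment functions are clipped to $[-1,1]$ and rounded to multiples of $2^{-b}$. Because $\Theta$ is bounded, an exceptional event adds at most four times its probability to the risk.

*Part (i).* Let $N=\min(n,\lfloor K/(Jd+1)\rfloor)$. The claim is trivial unless $N\ge Cd$. Use separate coordinates of $m$ to release $y_i/J$ and $x_i/n$ for $i\le N$. With probability $1-O(1/n)$ nothing is clipped, and $\Psi_N$ is recovered within $C/n$. Apply Lemma 3.

*Part (ii).* For large $n$ we have $d\le\log n$. With probability $1-O(1/n)$, all $\|D_i\|_{\rm op}\le T:=C\sqrt{\log n}$. Apply Cauchy's estimate to $s\mapsto\pi(sv)$ on $|s|=2$, using (5). The degree-$k$ Taylor polynomial of $\pi$ has error at most $C2^{-k}e^{CT^2}$ on $|v|\le T$. This is below $n^{-2}$ for some $k=O(\log n)$.

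Substitute this polynomial into $\Psi_n$. The result is linear in $n^{-1}\sum_iD_i'Y_i/T$ and the sample means of the monomials in $x_i/T$ of degree at most $k+1$. The absolute coefficients sum to at most $e^{O(\log n\,\log\log n)}$, uniformly on $\Theta$. So rounding contributes $O(1/n)$, and Lemma 3 gives risk $Cd/n$. The number of moments is at most
$$d+1+\binom{Jd+k+1}{Jd}\le d+1+\Big(e\Big(1+\frac{k+1}{Jd}\Big)\Big)^{Jd}=n^{o(1)}.$$

*Part (iii).* Fix an integer $s>\max(2,2/\eta)$. The first batch releases $\lceil C(d+\log n)n^{2/s}\rceil$ records as in part (i). By Lemma 3, it gives a pilot estimate within $n^{-1/s}$ of $\theta_0$ with probability $1-O(1/n)$.

The second batch consists of the derivatives of $\Psi_n/n$ of order below $s$ at the pilot estimate. These are $O(d^s)$ sample means. With probability $1-O(1/n)$, all $\|D_i\|_{\rm op}^2\le C(d+\log n)=n^{o(1)}$. On that event nothing is clipped, and Taylor's theorem recovers $\Psi_n$ within $n^{-1+o(1)}$ on the ball of radius $n^{-1/s}$ around the pilot. Apply Lemma 3 on the intersection of this ball with $\Theta$. The total number of moments is $n^{2/s+o(1)}\le n^\eta$. $\square$

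**Proof of Proposition 6.** *Part (i).* The upper bound is Proposition 5(i).

For the probit lower bound, fix $\eta>0$ and take $k=\lceil\eta\log n\rceil$. Since $d/k\to\infty$, eventually $n^2\lambda_k\le1$. Also $\rho_k\ge cn^{-C\eta}$, and $\eta$ is arbitrary.

For logit, take $k=\lceil8\log n/\log d\rceil$. Eventually $k\le\sqrt d$, so $n^2\lambda_k\le1$. Also $k\log(Ck)=o(\log n)$, so $\rho_k=n^{-o(1)}$.

In both cases, Proposition 1 gives $R\ge n^{-o(1)}/K$, and Proposition 2 gives the privacy claim. To cover $K>n$, apply Lemma 1 with $k=1$. The chi-squared divergence within a pair is at most $\mathbb E_*r_u^2/c_*\le C\delta^2$. With $\delta=c/\sqrt n$, the two-point bound (4) applied to the full data gives $R\ge c/n$.

*Part (ii).* Sufficiency is Proposition 5(ii). For necessity, suppose $d/\log n$ is bounded below along a subsequence. Write $\rho_k^2\ge e^{-C_2k}$ and take $k=\lceil\eta\log n\rceil$. For small fixed $\eta>0$ and large $n$, both $\lambda_k$ and $1/n$ are at most $e^{-(C_2+1)k}$. Proposition 1 then gives
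$$R(K,n,d)\ge\frac{c\,e^k}{nK\log^2n}\ge\frac{c\,n^{\eta-1}}{K\log^2n}.$$
This excludes risk $n^{-1+o(1)}$ with $K=n^{o(1)}$. $\square$
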